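# Finite-Time Analysis of Minimax Q-Learning through One Drift Inequality

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax Q-learning, Boltzmann operator, finite-time analysis, Lyapunov function.

## Summary

This paper gives a short proof of the finite-time bounds of Jeong & Lee (2025) for minimax Q-learning and its Boltzmann variant. One scalar inequality for a soft maximum of the error takes the place of their comparison systems.

## Contribution(s)

1. Both main results of Jeong & Lee (2025), their Theorems 1 and 4, are derived from a single recursion, with no auxiliary iteration.
   **Context:** The original proof invokes a finite-time theorem for Q-learning and builds six comparison systems for the Boltzmann case. Our Lyapunov function is a standard one, and Section 5 credits its earlier uses.
2. The resulting bound is smaller term by term.
   **Context:** The setting is unchanged: tabular iterates, independent samples, and any constant step-size in $(0,1)$. The bound is not claimed to be optimal.

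## Abstract

We study constant step-size minimax Q-learning and its Boltzmann variant in two-player zero-sum Markov games. We show that the log-sum-exp of the signed errors contracts in expectation at every step, up to an additive constant. The main ingredient is the entropy inequality that is needed in any case to compare the Boltzmann operator with the maximum. This gives a self-contained proof of the error bounds of Jeong & Lee (2025), with the same decay rate and smaller constants.

## 1 Introduction

Q-learning (Watkins & Dayan, 1992) estimates optimal action values from sampled transitions, and minimax Q-learning (MQL) (Littman, 1994) carries it over to zero-sum Markov games (Shapley, 1953). A finite-time analysis of either method faces the same obstacle. The Bellman operator contracts in the maximum norm, but this norm is not smooth, so zero-mean noise does not cancel in a one-step estimate. Jeong & Lee (2025) deal with this by enclosing the iterates between switching systems. They obtain bounds for MQL and for a variant based on the Boltzmann operator, which need not be nonexpansive.

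Here, we follow a soft maximum of the error itself. An update changes only two terms in its defining sum, so its increment can be estimated directly. The paper contributes the following:

- One drift inequality covers both algorithms, both signs of the error, and every $\alpha\in(0,1)$.
- Iterating it gives a bound that implies Theorems 1 and 4 of Jeong & Lee (2025) as stated there, in the Euclidean norm.

The complete proof is in Appendices A–D and relies on no earlier convergence result.

## 2 Preliminaries and problem formulation

**Two-player zero-sum Markov game.** Let $\mathcal S$ be a finite state space, and let $\mathcal A$ and $\mathcal B$ be the finite action sets of the maximizer and the minimizer. We abbreviate a triple $(s,a,b)$ by $i$. From $i$, the game moves to $s'$ with probability $P(s'|i)$ and pays $r(i,s')$. The discount factor is $\gamma\in[0,1)$. With $M_Q(s):=\max_{a}\min_{b}Q(s,a,b)$, the optimal Q-function is the solution of

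$$Q^*(i)=\sum_{s'}P(s'|i)\{r(i,s')+\gamma M_{Q^*}(s')\}.\tag{1}$$

**Minimax Q-learning and its smooth variant.** Given a sample $(i_k,s_k')$, both algorithms change only the entry $i_k$:

$$Q_{k+1}(i_k)=Q_k(i_k)+\alpha\delta_k,\qquad \delta_k:=r(i_k,s_k')+\gamma V_{Q_k}(s_k')-Q_k(i_k).\tag{2}$$

MQL takes $V_Q=M_Q$. Boltzmann MQL, with parameter $\omega>0$, takes

$$V_Q(s)=h^{\omega}_{a\in\mathcal A}\big(h^{-\omega}_{b\in\mathcal B}(Q(s,a,b))\big),\qquad h^{\pm\omega}(v):=\frac{\sum_j v_je^{\pm\omega v_j}}{\sum_j e^{\pm\omega v_j}}.$$

**Assumption 1.**

(i) *The samples $(i_k,s_k')$ are i.i.d. and independent of $Q_0$, with $i_k\sim d$ and $s_k'\sim P(\cdot|i_k)$, where $d(i)>0$ for all $i$.*

(ii) *$0<\alpha<1$.*

(iii) *$|r(i,s')|\le1$ for all $(i,s')$, and $\|Q_0\|_\infty\le1$.*

This is the setting of Jeong & Lee (2025), except that $d$ need not have product form.

**Definition 1.** *Let $n:=|\mathcal S\times\mathcal A\times\mathcal B|$ and $L:=\max(\ln|\mathcal A|,\ln|\mathcal B|)$. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest values of $d$, and let $\rho:=1-\alpha d_{\min}(1-\gamma)\in(0,1)$.*

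## 3 Finite-time analysis of minimax Q-learning

### 3.1 Overview of the analysis

We use only two properties of $V$. For some $\varepsilon\ge0$ and all $Q$ and $s$,

$$|V_Q(s)|\le\|Q\|_\infty,\qquad |V_Q(s)-M_Q(s)|\le\varepsilon.\tag{3}$$

MQL satisfies (3) with $\varepsilon=0$. We keep $\varepsilon$ general so that Section 4 needs no further analysis of the iterates.

### 3.2 Drift of the soft maximum

We begin with the classical entropy inequality, whose proof is recalled in Appendix A.

**Lemma 1.** *For $v\in\mathbb R^N$ and $t>0$, let $F:=t\ln\sum_je^{v_j/t}$ and $q_j:=e^{(v_j-F)/t}$. Then $q$ is a probability vector, and*

$$\max_jv_j\le F\le\sum_jq_jv_j+t\ln N.$$

The Lyapunov function is this soft maximum, taken over the $2n$ signed errors.

**Definition 2.** *Let $x_k:=Q_k-Q^*$, $\tau:=2\sqrt\alpha/(1-\gamma)$, and*

$$\Phi_k:=\tau\ln\sum_{i}\sum_{\sigma=\pm1}e^{\sigma x_k(i)/\tau},\qquad C:=\frac{d_{\max}\{\tau\ln(2n)+\tau+\gamma\varepsilon\}}{d_{\min}(1-\gamma)}.$$

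By Lemma 1, $\|x_k\|_\infty\le\Phi_k\le\|x_k\|_\infty+\tau\ln(2n)$.

**Proposition 1.** *Under Assumption 1 and (3), for every $k\ge0$,*

$$\mathbb E[\Phi_{k+1}\mid Q_k]\le\rho\,\Phi_k+(1-\rho)C.$$

Appendix B proves this by computing the effect of one update on $\Phi_k$.

### 3.3 Finite-time error bound for minimax Q-learning

**Theorem 1.** *Under Assumption 1 and (3), for every $k\ge0$,*

$$\mathbb E\|Q_k-Q^*\|_\infty\le\frac{2\rho^k}{1-\gamma}+\frac{2\alpha^{1/2}d_{\max}(1+\ln(2n))}{d_{\min}(1-\gamma)^2}+\frac{\gamma d_{\max}\varepsilon}{d_{\min}(1-\gamma)},\tag{4}$$

*and consequently*

$$\mathbb E\|Q_k-Q^*\|_2\le\frac{2n^{1/2}}{1-\gamma}\rho^k+\frac{4\alpha^{1/2}d_{\max}n^{1/2}}{d_{\min}^{3/2}(1-\gamma)^2}+\frac{\gamma d_{\max}\varepsilon\, n^{1/2}}{d_{\min}(1-\gamma)}.\tag{5}$$

The theorem follows by iterating Proposition 1, as shown in Appendix C. The three terms come from the initial error, the step-size, and the approximation of $M_Q$ by $V_Q$. For MQL the last term is absent, and we recover the first of the original bounds.

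**Corollary 1** (Jeong & Lee, 2025, Theorem 1)**.** *Under Assumption 1, MQL satisfies, for every $k\ge0$,*

$$\mathbb E\|Q_k-Q^*\|_2\le\frac{6n^{3/2}}{1-\gamma}\rho^k+\frac{27\alpha^{1/2}d_{\max}n}{d_{\min}^{3/2}(1-\gamma)^{5/2}}+\frac{12\alpha\gamma d_{\max}n^{2/3}}{1-\gamma}k\rho^{k-1}.$$

## 4 Finite-time analysis of Boltzmann MQL

### 4.1 Overview of the analysis

It remains to check (3) for the Boltzmann operator. This is a second use of Lemma 1.

**Proposition 2.** *Boltzmann MQL satisfies (3) with $\varepsilon=L/\omega$.*

### 4.2 Finite-time error bound for Boltzmann MQL

Theorem 1 now applies and gives the second of the original bounds.

**Corollary 2** (Jeong & Lee, 2025, Theorem 4)**.** *Under Assumption 1, the iterates $Q_k^{bz}$ of Boltzmann MQL satisfy, for every $k\ge0$,*

$$\begin{aligned}\mathbb E\|Q_k^{bz}-Q^*\|_2\le{}&\frac{6n}{1-\gamma}\rho^k+\frac{18\sqrt2\,\alpha^{1/2}d_{\max}(L+\omega)n^{1/2}}{\omega\, d_{\min}^{3/2}(1-\gamma)^{5/2}}\\&+\frac{9\gamma d_{\max}^2L\,n^{1/2}}{\omega\, d_{\min}^2(1-\gamma)^2}+\frac{12\alpha\gamma d_{\max}n}{1-\gamma}k\rho^{k-1}.\end{aligned}$$

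Appendix D proves both statements. By (5), the term in $k\rho^{k-1}$ can be deleted from both corollaries.

The final step of each original proof inserts maximum-norm estimates into an inequality between Euclidean norms. Bound (5) includes the factor $n^{1/2}$ that this conversion costs, and so confirms the Euclidean statements as printed.

## 5 Related work

Lee (2023) gave a finite-time analysis of MQL by switching systems. Jeong & Lee (2025) shortened it by reducing to two comparison iterations and applying the Q-learning theorem of Lee (2024). Their Boltzmann analysis uses six comparison systems and two error systems, and it is the only earlier proof of Corollary 2 that we know. For single-agent Q-learning, Lee (2026) dispensed with upper and lower systems, but the $O(\sqrt\alpha)$ bound there still uses a reference system driven by the same noise.

The most elementary general method we know subtracts a running average of the noise from the iterates. Versions appear in Tsitsiklis (1994), Wainwright (2019), and Bravo & Cominetti (2024), and Chandak (2026) gives a compact treatment for contractions with diminishing step-sizes. These results are not stated for Boltzmann MQL, although the method can be adapted to it. Besides the boundedness and Boltzmann estimates used here, such a proof needs a martingale decomposition, an auxiliary noise process with its own moment estimate, and a separate recursion for the remainder. Logarithmic dependence on $n$ requires, in addition, a martingale inequality in the maximum norm. In the present proof, displays (8) and (9) replace all of these steps.

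The plan of proving one drift inequality for a smoothed norm is taken from Chen et al. (2020). They use a generalized Moreau envelope, which calls for smoothness and approximation lemmas and a sufficiently small step-size. Lee & Na (2024) use a weighted polynomial for Q-learning and its smooth variants, with asymptotic conclusions.

Up to scaling, $\Phi_k$ is the logarithm of the hyperbolic cosine potential used in load balancing (Peres et al., 2010). The closest use we know in reinforcement learning is that of Cheng et al. (2026), who apply the same signed log-sum-exp to quantile temporal-difference learning. They bound its drift by separating the nearly maximal coordinates from the rest. Here Lemma 1 handles all coordinates together, at a purely additive cost, so the rate $\rho$ is preserved exactly.

The remaining ingredients are also known. The estimate in (8) is the usual one for exponential weights (Auer et al., 2002). Boundedness of Q-learning iterates is in Gosavi (2006), and the Boltzmann approximation bound is in Pan et al. (2019) and Jeong & Lee (2024). The contribution of this paper is their combination into Proposition 1.

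## 6 Conclusion

The finite-time bounds for MQL and Boltzmann MQL follow from one drift inequality for a soft maximum of the error. The proof uses neither the optimal policies nor any monotonicity or contraction property of the Boltzmann operator. It does use independence of the samples, and Markovian observations would require a further argument.

# Supplementary Materials

## A Proof of Lemma 1

The definition of $F$ gives $\sum_jq_j=1$. Hence $q_j\le1$, that is, $v_j\le F$. By concavity of the logarithm,

$$F-\sum_jq_jv_j=t\sum_jq_j\ln\frac1{q_j}\le t\ln N.\qquad\square$$

## B Proof of Proposition 1

We first record two facts about $\delta_k$. If $\|Q_k\|_\infty\le1/(1-\gamma)$, then (3) shows that the target $r(i_k,s_k')+\gamma V_{Q_k}(s_k')$ obeys the same bound in absolute value. So does the new entry, which is a convex combination of the target and the old entry. By induction, for all $k$,

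$$|\delta_k|\le\frac{2}{1-\gamma}=\frac{\tau}{\sqrt\alpha}.\tag{6}$$

Next, max and min are nonexpansive in the maximum norm, so (3) gives $|V_{Q_k}(s')-M_{Q^*}(s')|\le\|x_k\|_\infty+\varepsilon\le\Phi_k+\varepsilon$. Using (1), for $\sigma=\pm1$,

$$\begin{aligned}\mathbb E[\sigma\delta_k\mid Q_k,\,i_k=i]&=\sigma\gamma\sum_{s'}P(s'|i)\{V_{Q_k}(s')-M_{Q^*}(s')\}-\sigma x_k(i)\\&\le\gamma(\Phi_k+\varepsilon)-\sigma x_k(i).\end{aligned}\tag{7}$$

Now let $q(i,\sigma):=e^{(\sigma x_k(i)-\Phi_k)/\tau}$. This is the probability vector of Lemma 1, and it is determined by $Q_k$. Since only the entry $i_k$ changes,

$$\begin{aligned}\Phi_{k+1}-\Phi_k&=\tau\ln\Big(1+\sum_\sigma q(i_k,\sigma)\big(e^{\sigma\alpha\delta_k/\tau}-1\big)\Big)\\&\le\alpha\sum_\sigma q(i_k,\sigma)(\sigma\delta_k+\tau).\end{aligned}\tag{8}$$

The inequality uses $\ln(1+y)\le y$, together with $e^u-1\le u+u^2$ for $|u|\le1$. The latter is applied to $u=\sigma\alpha\delta_k/\tau$, for which (6) gives $u^2\le\alpha<1$.

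Taking the conditional expectation of (8) and inserting (7),

$$\begin{aligned}\mathbb E[\Phi_{k+1}\mid Q_k]-\Phi_k&\le\alpha\sum_{i,\sigma}d(i)q(i,\sigma)\Big\{\big[\Phi_k-\sigma x_k(i)+\tau+\gamma\varepsilon\big]-(1-\gamma)\Phi_k\Big\}\\&\le\alpha d_{\max}\{\tau\ln(2n)+\tau+\gamma\varepsilon\}-\alpha d_{\min}(1-\gamma)\Phi_k\\&=(1-\rho)(C-\Phi_k).\end{aligned}\tag{9}$$

For the second inequality, the square bracket and $(1-\gamma)\Phi_k$ are both nonnegative, so $d(i)$ can be replaced by $d_{\max}$ on the former and by $d_{\min}$ on the latter. Lemma 1 then gives $\sum_{i,\sigma}q(i,\sigma)(\Phi_k-\sigma x_k(i))\le\tau\ln(2n)$. $\square$

## C Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Equation (1) gives $\|Q^*\|_\infty\le1+\gamma\|Q^*\|_\infty$, and hence $\|x_0\|_\infty\le2/(1-\gamma)$. Since $C\ge\tau\ln(2n)$, we also have $\Phi_0-C\le\|x_0\|_\infty$. Iterating Proposition 1 yields

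$$\mathbb E\|x_k\|_\infty\le\mathbb E\Phi_k\le\rho^k(\mathbb E\Phi_0-C)+C\le\frac{2\rho^k}{1-\gamma}+C,$$

which is (4). To obtain (5), use $\|x_k\|_2\le\sqrt n\,\|x_k\|_\infty$ and

$$1+\ln(2n)\le2(1+\ln\sqrt n)\le2\sqrt n\le2d_{\min}^{-1/2}.\qquad\square$$

*Proof of Corollary 1.* Set $\varepsilon=0$ in (5). Since $n\ge1$ and $1-\gamma\le1$, the two remaining terms are at most the first two terms of the claimed bound. The third term of that bound is nonnegative. $\square$

## D Proof of Proposition 2 and Corollary 2

*Proof of Proposition 2.* The value $V_Q(s)$ is a weighted average of entries of $Q$, so $|V_Q(s)|\le\|Q\|_\infty$. In Lemma 1 with $t=1/\omega$, we have $\sum_jq_jv_j=h^\omega(v)$. Since $h^{-\omega}(v)=-h^\omega(-v)$, every $v\in\mathbb R^N$ satisfies

$$-\frac{\ln N}{\omega}\le h^\omega(v)-\max_jv_j\le0,\qquad 0\le h^{-\omega}(v)-\min_jv_j\le\frac{\ln N}{\omega}.$$

Put $g(a):=h^{-\omega}(Q(s,a,\cdot))$. Then $V_Q(s)-\max_ag(a)\in[-L/\omega,0]$ and $\max_ag(a)-M_Q(s)\in[0,L/\omega]$. Adding the two gives $|V_Q(s)-M_Q(s)|\le L/\omega$. $\square$

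*Proof of Corollary 2.* Set $\varepsilon=L/\omega$ in (5). Each of $n$, $1/(1-\gamma)$, $(L+\omega)/\omega$, and $d_{\max}/d_{\min}$ is at least one. The three terms of (5) are therefore at most the first three terms of the claimed bound, in order. The fourth term of that bound is nonnegative. $\square$
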